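\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title[A Weyl law for switching times]{A Weyl Law for the Switching Times of Optimal Scalar Null Controls, with Applications to Degenerate Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a self-adjoint parabolic system with one scalar input, acting on every mode, and simple eigenvalues $0<\lambda_1<\lambda_2<\cdots$ with $\sum1/\lambda_k<\infty$. This summability is necessary for null controllability. No gap or asymptotic behaviour of the eigenvalues is assumed. For every nonzero state that a bounded control can bring to rest before time $T$, the null control of least supremum norm on $(0,T)$ is unique and bang-bang. We prove that the number of its switchings before time $T-\eps$ is
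\[
\frac1\pi\max_{\xi\ge0}\Big(2\sum_k\arctan\frac{\xi}{\lambda_k}-\eps\xi\Big)+O(\log^2\xi_\eps),
\]
where $\xi_\eps$ is the maximizer. The first term dominates whenever the number of eigenvalues below $r$ grows faster than $\log^2r$. Up to an additive constant, no bang-bang null control switches less often. As an application, we obtain the switching law of norm and time optimal boundary controls for $y_t=(ay_x)_x$ with zero flux at the degenerate end, when $xa'\le2a$ and $\int_0^1x/a\,dx<\infty$. For $a=x^2\log^\beta(e/x)$, $1<\beta<2$, the count is asymptotic to an explicit multiple of $\eps^{-1/(\beta-1)}$.
\end{abstract}

\maketitle

\section{Introduction}

Observability estimates decide whether a diffusion can be brought to rest. In their finer forms they also restrict the optimal way of doing so. For the degenerate equation $y_t=(x^\alpha y_x)_x$ with $\alpha<2$, null controllability was proved by Carleman estimates in \cite{CMV08}. Boundary controls were treated in \cite{Gueye,CMV20}, and more general coefficients in \cite{BLR}. Liu, Wu, Yang and Zhang \cite{LWYZ} proved observability of this equation from space-time sets of positive measure, extending the results of \cite{PW,AEWZ}. They applied it to the bang-bang property in a Stackelberg--Nash game, and they described a norm optimal control by a minimizer in an $L^1$ completion of the space of adjoint observations. A similar approach gives the bang-bang property for inverse-square potentials \cite{LWZ}.

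An element of that completion may be very singular at the final time, so the description leaves open what the optimal control looks like. For a scalar control the question is concrete: a bang-bang control is determined, up to a factor, by its switching times, and one wants to know where they are. For $n$ real eigenvalues, Feldbaum's theorem gives at most $n-1$ switchings \cite{PBGM}. For the heat equation the bang-bang principle has a long history \cite{Egorov,Schmidt,MS,MRT}. Switching points of problems with a terminal cost were studied in \cite{DT,TW}, and Christof \cite{Christof} constructed such a problem with positive optimal value and infinitely many switchings. Switchings caused by a coupling matrix were analysed in \cite{QWY}. Accumulation of switchings at the minimal time was conjectured from simulations of a semilinear model in \cite{PTZ}. These works do not relate the rate of accumulation to the operator.

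In this paper we determine that relation for self-adjoint systems with one input. The number of switchings is, up to a logarithmic remainder, a Legendre transform of the function $\frac2\pi\sum\arctan(\xi/\lambda_k)$. The only spectral hypothesis is $\sum1/\lambda_k<\infty$, without which null controllability fails. In particular, the eigenvalues may cluster, and their counting function need not have any asymptotic form. This generality is needed near the critical degeneracy $a(x)=x^2$, where the eigenvalues no longer grow like $k^2$. It also covers fractional operators, and higher order operators in several dimensions. We treat scalar controls only. The $L^2(\omega)$-valued controls and the game of \cite{LWYZ} are not considered.

Several ingredients come from earlier work. We use the moment formulation of \cite{FR} and the Remez inequality of Borwein and Erd\'elyi \cite{BE}, which is an observability inequality from measurable sets for exponential sums. The duality and the counting of sign changes belong to the theory of the Markov moment problem \cite{KN}. Our lower bound adapts Logan's ideas on functions with a spectral gap \cite{Logan,EN}. Zeros of extremal M\"untz polynomials with linearly growing exponents were studied in \cite{LS}, and a phase built from the same arctangents appears in Stef\'ansson's asymptotics of M\"untz orthogonal polynomials \cite{Stef}. Those polynomials have an explicit integral representation, which the $L^1$ extremals needed here lack. The main difficulty is the upper bound, since an exponential sum can have many extra zeros where it is very small. We exclude this for one special problem by a positivity argument (Lemma \ref{lem:model}), and transfer the count to all other problems by a comparison theorem.

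The paper is organized as follows. Section 2 formulates the problems and states the results. Section 3 treats the norm optimal control problem and proves Theorem \ref{thm:min}. Theorem \ref{thm:main} is proved in Section 4. Section 5 is devoted to time optimal controls and degenerate equations.

\section{Formulation of the problems and main results}

Let $A$ be a self-adjoint operator on a real Hilbert space, with an orthonormal basis $\{e_k\}_{k\ge1}$ such that $Ae_k=-\lambda_ke_k$. In the coordinates $y_k=\langle y,e_k\rangle$, the system is
\begin{equation}\label{sys}
y_k'=-\lambda_ky_k+b_ku(t),\qquad y_k(0)=y_{0,k}:=\langle y_0,e_k\rangle,\qquad k\ge1,
\end{equation}
where the $b_k$ are nonzero real numbers and $u$ is real and bounded. This covers distributed controls $b(x)u(t)$ as well as boundary controls. We write $y(T)=0$ if $y_k(T)=0$ for all $k$. We consider the norm optimal and time optimal control problems
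\begin{align*}
\textbf{(P1)}\qquad&\inf\{\|u\|_{L^\infty(0,T)}: y(T)=0\},&&T>0\text{ given},\\
\textbf{(P2)}\qquad&\inf\{T>0: y(T)=0\text{ for some }u\text{ with }|u|\le M_0\},&&M_0>0\text{ given}.
\end{align*}
Our assumptions are the following.
\begin{itemize}
\item[$(A_1)$] $0<\lambda_1<\lambda_2<\cdots$ and $\sum_k1/\lambda_k<\infty$.
\item[$(A_2)$] $y_0\ne0$, and some bounded control steers $y_0$ to zero at a time $T_0<T$.
\end{itemize}
If the series in $(A_1)$ diverges, then by M\"untz's theorem even $e_1$ cannot be steered to zero. If $(A_1)$ holds, every nonzero finite sum of eigenvectors satisfies $(A_2)$ for every $T$ (Lemma \ref{lem:all}).

Set $\cN(r)=\#\{k:\lambda_k\le r\}$ and
\begin{equation}\label{defs}
\Phi(\xi)=2\sum_k\arctan\frac\xi{\lambda_k},\qquad
\tau(\xi)=\Phi'(\xi)=\sum_k\frac{2\lambda_k}{\lambda_k^2+\xi^2},\qquad
\Psi(\eps)=\max_{\xi\ge0}\big(\Phi(\xi)-\eps\xi\big).
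\end{equation}
The function $\tau$ decreases strictly to zero on $[0,\infty)$. For small $\eps$ the maximum is attained at the point $\xi_\eps$ with $\tau(\xi_\eps)=\eps$, and $\xi_\eps\to\infty$ as $\eps\to0$.

A control is \emph{bang-bang} if $|u|$ is a.e.\ equal to a positive constant. A \emph{switching time} is a point in no neighbourhood of which $u$ is a.e.\ constant. For a bang-bang control on $(0,T)$, let $S_u(\eps)$ be the number of its switching times in $(0,T-\eps)$.

The main result is the following.

\begin{theorem}\label{thm:main}
Suppose $(A_1)$ and $(A_2)$ hold. Then {\bf(P1)} has a unique solution $u^*$. It is bang-bang, $S_{u^*}(\eps)$ is finite for every $\eps>0$, and there is $C>0$ such that, for all small $\eps$,
\begin{equation}\label{law}
\Big|S_{u^*}(\eps)-\frac{\Psi(\eps)}\pi\Big|\le C\log^2\xi_\eps .
\end{equation}
If moreover $\cN(r)/\log^2r\to\infty$, then $S_{u^*}(\eps)\sim\Psi(\eps)/\pi$ as $\eps\to0$.
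\end{theorem}

The second result says that minimizing the norm also minimizes the number of switchings, up to a constant.

\begin{theorem}\label{thm:min}
Suppose $(A_1)$ and $(A_2)$ hold, and let $u^*$ solve {\bf(P1)}. Let $u$ be any bang-bang null control for a system \eqref{sys} with the same eigenvalues. Its initial state, horizon and coefficients $b_k$ may be different, provided they satisfy $(A_2)$. Then there is $C>0$ such that, for all small $\eps$,
\[
S_{u^*}(\eps)\le S_u(\eps)+C.
\]
In particular, up to a bounded term, $S_{u^*}$ depends only on the eigenvalues.
\end{theorem}

\begin{corollary}\label{cor:power}
Suppose $(A_1)$ and $(A_2)$ hold, and $\cN(r)\sim c_0r^\gamma$ with $c_0>0$ and $0<\gamma<1$. Then
\begin{equation}\label{power}
S_{u^*}(\eps)\sim\frac{(1-\gamma)P}{\pi}\Big(\frac{\gamma P}{\eps}\Big)^{\gamma/(1-\gamma)},\qquad P=\frac{\pi c_0}{\cos(\pi\gamma/2)}.
\end{equation}
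\end{corollary}

\begin{remark}
Let $-A$ be the $s$-th power of the Dirichlet Laplacian on a bounded domain of $\R^d$ with simple spectrum, where $s>d/2$. Then \eqref{power} applies with $\gamma=d/(2s)$. Much faster switching also occurs. For $\lambda_k=k\log^2(k+1)$ we have $\tau(\xi)\sim2/\log\xi$, and \eqref{law} and \eqref{PsiN} below give $\log S_{u^*}(\eps)\sim2/\eps$. On the other hand, for very sparse spectra such as $\lambda_k=2^k$, the remainder in \eqref{law} exceeds the main term. We do not know whether it can always be replaced by $O(1)$.
\end{remark}

We apply these results to the degenerate equation
\begin{equation}\label{deg}
y_t=(a(x)y_x)_x\ \text{ in }(0,1)\times(0,T),\qquad y(1,t)=u(t),\qquad y(\cdot,0)=y_0,
\end{equation}
with a homogeneous condition at $x=0$. Solutions are understood by transposition, that is, through \eqref{sys} with $b_k=-a(1)e_k'(1)$.

\begin{theorem}\label{thm:deg}
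Let $y_0\in L^2(0,1)\setminus\{0\}$. In each of the following cases, {\bf(P1)} and {\bf(P2)} have unique solutions for all $T>0$ and $M_0>0$, and these are bang-bang. Let $u^*$ be either of them, with $T$ the minimal time in the case of {\bf(P2)}.
\begin{itemize}
\item[(i)] Let $a=x^\alpha$, $0\le\alpha<2$, with $y(0,t)=0$ if $\alpha<1$ and $(ay_x)(0,t)=0$ if $\alpha\ge1$. Then
\[
S_{u^*}(\eps)=\frac{2}{\pi(2-\alpha)^2\,\eps}+O(\log^2\eps).
\]
The same holds with $y(1,t)=0$ and a distributed control $b(x)u(t)$, provided $b\in L^2(0,1)$ and $\inf_ke^{\rho\lambda_k}|\langle b,e_k\rangle|>0$ for every $\rho>0$.
\item[(ii)] Let $a\in C^1((0,1])$ be positive, with $xa'\le2a$ and $\int_0^1x/a(x)\,dx<\infty$, and let $(ay_x)(0,t)=0$. Then \eqref{law} holds and $S_{u^*}(\eps)\sim\Psi(\eps)/\pi$.
\item[(iii)] In case (ii), let $a=x^2\log^\beta(e/x)$ with $1<\beta<2$. Then \eqref{power} holds with
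\[
\gamma=\frac1\beta,\qquad c_0=\frac{4^{1/\beta}}{2\pi}\int_0^1(s^{-\beta}-1)^{1/2}ds .
\]
\end{itemize}
\end{theorem}

\section{The norm optimal control problem}

Assumption $(A_1)$ is in force in Sections 3 and 4. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Exponential sums}

Let $\cP$ be the real linear span of the functions $e^{-\lambda_kt}$. Let $\cP_n$ and $\cP^K$ be the spans of those with $k\le n$ and $k>K$, respectively. Recall that a nontrivial combination of $n$ real exponentials has at most $n-1$ real zeros, counted with multiplicity. We write $\|\cdot\|_1$ for the norm of $L^1(0,\infty)$, and put
\[
\hat f(\eta)=\int_0^\infty f(t)e^{i\eta t}dt,\qquad B(\eta)=\prod_k\frac{\lambda_k+i\eta}{\lambda_k-i\eta}.
\]
Thus $B$ is the Blaschke product of the upper half-plane with zeros $i\lambda_k$. It satisfies $B(-\eta)=1/B(\eta)$, it equals $e^{i\Phi}$ for $\re\eta>0$, and
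\begin{equation}\label{logB}
\log|B(\eta)|=-\sum_k\artanh\frac{2\lambda_k\im\eta}{\lambda_k^2+|\eta|^2}.
\end{equation}

For $p=\sum c_ke^{-\lambda_kt}\in\cP$, the transform $\hat p=\sum c_k/(\lambda_k-i\eta)$ is rational. The function $H_p(\eta)=\hat p(\eta)B(-\eta)$ is bounded and holomorphic in the lower half-plane. By the maximum principle,
\begin{equation}\label{Hp}
|H_p(\eta)|\le\|p\|_1,\quad\text{that is,}\quad|\hat p(\eta)|\le\|p\|_1|B(\eta)|\qquad(\im\eta\le0).
\end{equation}
By the residue theorem,
\begin{equation}\label{inv}
p(t)=\frac1{2\pi}\int_\Gamma\hat p(\eta)e^{-i\eta t}d\eta,\qquad|\arg t|<\theta<\frac\pi2 .
\end{equation}
Here $\Gamma$ is any contour that runs from left to right above the poles of $\hat p$ and ends in rays of arguments $-\pi+\theta$ and $-\theta$.

We quote the main theorem of \cite{BE}.

\begin{lemma}\label{lem:BE}
Let $0=\gamma_0<\gamma_1<\cdots$ with $\sum_{k\ge1}1/\gamma_k<\infty$, and let $s>0$. There is $C$ such that $\sup_{[0,\rho]}|f|\le C\sup_F|f|$ for every finite linear combination $f$ of the powers $x^{\gamma_k}$, every $\rho\in(0,1)$, and every set $F\subset[\rho,1]$ of measure at least $s$.
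\end{lemma}

\begin{lemma}\label{lem:muntz}
Let $J=[t_0,t_1]\subset(0,\infty)$ with $t_0<t_1$.
\begin{itemize}
\item[(a)] $|p(t)|\le C_Je^{-\lambda_1t}\|p\|_{L^1(J)}$ for $p\in\cP$ and $t\ge t_1$.
\item[(b)] The set $\{p\in\cP:\|p\|_1\le1\}$ is locally bounded in the sector $|\arg t|<\pi/6$.
\item[(c)] For $\delta>t_1$ there are numbers $\epsilon_K\to0$ such that $\sup_{t\ge\delta}|p(t)|\le\epsilon_K\|p\|_{L^1(J)}$ for $p\in\cP^K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On at least half of $J$ we have $|p|\le2\|p\|_{L^1(J)}/|J|$. Apply Lemma \ref{lem:BE} to $e^{\lambda_1t}p(t)$ in the variable $x=e^{-t}$.

(b) Use \eqref{inv} with the two full rays and $\theta=\pi/6$. On them, the arguments of $\artanh$ in \eqref{logB} have modulus at most $1/2$. Hence $\log|B(\eta)|\le2|\im\eta|\,\tau(|\eta|)=o(|\eta|)$, and \eqref{Hp} gives the claim.

(c) For $p\in\cP^K$, \eqref{Hp} holds with the product $B_K$ over $k>K$. Keep the parts of the two rays where $|\eta|\ge\lambda_K/4$, and join them by the circular arc through $-i\lambda_K/4$. On this contour $|\im\eta|\ge|\eta|/2$, and as in (b),
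\[
\log|B_K(\eta)|\le4|\im\eta|\sum_{k>K}1/\lambda_k .
\]
For large $K$ and $t\ge\delta-t_1$, the integrand in \eqref{inv} is therefore at most $\|p\|_1e^{-(\delta-t_1)|\eta|/4}$. The integral of this exponential over the contour tends to zero as $K\to\infty$. Apply this to $p(\cdot+t_1)$ and use (a).
\end{proof}

\subsection{Existence and structure of the optimal control}

We reverse time by setting $v(t)=u(T-t)$, and extend $v$ by zero for $t>T$. Then $y(T)=0$ if and only if
\begin{equation}\label{moment}
\int_0^Tvp\,dt=\ell_T(p):=-\sum_kc_ke^{-\lambda_kT}\frac{y_{0,k}}{b_k}\qquad\text{for all }p=\sum c_ke^{-\lambda_kt}\in\cP .
\end{equation}
In this case we say that $v$ \emph{represents} $\ell_T$. Assumption $(A_2)$ means that $\ell_T\ne0$ and that $\ell_T$ is represented by a bounded function vanishing near $t=0$.

\begin{proposition}\label{prop:exist}
Let $\ell\ne0$ be a linear functional on $\cP$, represented by a bounded function $v_0$ supported in $[\delta,T]$, where $\delta>0$. Let $z_n$ maximize $\ell$ on $\{p\in\cP_n:\|p\|_{L^1(0,T)}=1\}$, and put $M_n=\ell(z_n)$. Then:
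\begin{itemize}
\item[(a)] $M_n$ increases to a number $M\in(0,\infty)$, and the function $v_n=M_n\sgn z_n$ on $(0,T)$ represents $\ell$ on $\cP_n$.
\item[(b)] The norms $\|z_n\|_1$ are bounded. A subsequence of $z_n$ converges locally uniformly in $|\arg t|<\pi/6$ to a holomorphic function $z\not\equiv0$.
\item[(c)] $v=M\sgn z$ is the unique representative of $\ell$ of least norm in $L^\infty(0,T)$.
\end{itemize}
\end{proposition}

\begin{proof}
Clearly $M_n$ is nondecreasing, positive for large $n$, and at most the norm of any representative of $\ell$. By the Hahn--Banach theorem, $\ell|_{\cP_n}$ has a representative $v_n$ of norm $M_n$. The equality $\int v_nz_n=M_n$ forces $v_n=M_n\sgn z_n$. This proves (a).

Lemma \ref{lem:muntz}(a),(b) and Montel's theorem give the bound and the subsequence in (b). Moreover $\int_\delta^Tv_0z=\lim M_n=M$, so $z\not\equiv0$.

Along the subsequence $v_n\to v$ a.e. Hence $v$ represents $\ell$, and its norm $M$ is the least possible. If $\tilde v$ is another representative of norm $M$, then
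\[
\int_0^T(M|z_n|-\tilde vz_n)\,dt=M-M_n\to0 .
\]
Fatou's lemma gives $\tilde vz=M|z|$ a.e., so $\tilde v=v$.
\end{proof}

Since $z$ has finitely many zeros in $[\eps,T]$, this proves the assertions of Theorem \ref{thm:main} that precede \eqref{law}. From now on $n$ runs through the subsequence in (b).

\subsection{Comparison of bang-bang controls}

We call a real function $w\in L^\infty(0,\infty)$ with bounded support a \emph{bang-bang annihilator} if $\int wp=0$ for all $p\in\cP$ and there is $\delta>0$ with the following properties: $|w|=1$ a.e.\ on $(0,\delta)$, and the number $s_w(\eps)$ of switching times of $w$ in $(\eps,\delta)$ is finite for every $\eps>0$. Decreasing $\delta$ changes $s_w$ by a bounded amount. We use the notation $s_v$ and $s_{v_n}$ in the same way.

In Proposition \ref{prop:exist}, $(v-v_0)/M$ is a bang-bang annihilator, and it equals $\sgn z$ near zero.

\begin{proposition}\label{prop:comp}
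Let $v$ be as in Proposition \ref{prop:exist}, and let $w$ be a bang-bang annihilator. Then $s_v(\eps)\le s_w(\eps)+C$, with $C$ independent of $\eps$.
\end{proposition}

\begin{proof}
Take the same $\delta<T$ for $v_0$ and $w$. If $w$ or $-w$ equals $\sgn z$ a.e.\ on $(0,\delta)$, there is nothing to prove, so assume otherwise.

\emph{Step 1. The function $f_n=v_n-M_nw$ changes sign almost $n$ times.}

There is a compact interval $J\subset(0,\delta)$ on which $z\neq0$ and $w=-\sgn z$. For large $n$ we have $|f_n|=2M_n\ge M$ on $J$. For $p\in\cP_n$ we have $\int f_np=\int v_0p$. Hence, by Lemma \ref{lem:muntz}(c),
\[
\Big|\int_0^\delta f_np\,dt\Big|=\Big|\int_\delta^\infty(v_0-f_n)p\,dt\Big|\le C\epsilon_K\|p\|_{L^1(J)}\qquad(p\in\cP_n\cap\cP^K),
\]
with $C$ independent of $n$ and $K$. Fix $K$ with $C\epsilon_K<M$. Then no nonzero $p\in\cP_n\cap\cP^K$ satisfies $f_np\ge0$ a.e.\ on $(0,\delta)$.

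Given $j\le n-K-1$ points, some combination of $j+1$ exponentials from $\cP_n\cap\cP^K$ has simple zeros at these points and no other real zeros. So $(0,\delta)$ cannot be divided into $n-K$ or fewer intervals on each of which $f_n\ge0$ or $f_n\le0$.

\emph{Step 2. Counting.}

The switching times of $v_n$ divide $(0,\delta)$ into at most $n$ open intervals. On each of them $f_n$ has the sign of $v_n$ or vanishes, because $|w|=1$. An interval on which $f_n=0$ a.e.\ can be merged with a neighbour. By Step 1 there are fewer than $K$ such intervals, and they are exactly those on which $w=\sgn v_n$ a.e.

The same argument applies to $-w$, after enlarging $K$. Hence all but $2K$ of the intervals contain a switching time of $w$, and
\[
s_{v_n}(\eps)\le s_w(\eps)+2K+1 .
\]
Finally, $s_v(\eps)\le\liminf s_{v_n}(\eps)$, since $z_n\to z$ pointwise.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:min}}]
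We may assume that $S_u(\eps)<\infty$ for all $\eps>0$. Reverse time in $u$, subtract the representative given by $(A_2)$, and divide by $\|u\|_\infty$. This gives a bang-bang annihilator $w$ with $s_w=S_u+O(1)$. Now apply Proposition \ref{prop:comp}. For the last assertion, exchange the roles of two optimal controls.
\end{proof}

\section{The proof of Theorem \ref{thm:main}}

We use the variable $\sigma=\Psi(t)$. In this variable, an annihilator behaves locally like a function with no frequencies in $(-1,1)$, and an element of $\cP$ like a function with all its frequencies in $[-1,1]$. Lemmas \ref{lem:G} and \ref{lem:growth} make this precise.

\subsection{The phase variable}

Put
\[
\Omega(\xi)=\Phi(\xi)-\xi\tau(\xi)=\Psi(\tau(\xi)),\qquad
\mu(\xi)=\xi\Omega'(\xi)=-\xi^2\tau'(\xi)=\sum_k\frac{4\lambda_k\xi^3}{(\lambda_k^2+\xi^2)^2}.
\]
Note that $\mu(\xi)\le2\xi\tau(0)$. For $\xi>0$ write $\mu=\mu(\xi)$ and $D(r)=\{\eta\in\mathbb C:|\eta-\xi|\le r\xi\}$.

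For $\eta\in D(r)$ and small $r$, each term of the series $-\tau'(\eta)=\sum4\lambda_k\eta/(\lambda_k^2+\eta^2)^2$ is its positive value at $\xi$ times $1+O(r)$, uniformly in $\lambda_k$ and $\xi$. So there is an absolute constant $r_0\in(0,1/10)$ such that
\begin{equation}\label{reg}
\tau'(\eta)=-\frac{\mu}{\xi^2}(1+\vartheta),\qquad\Omega'(\eta)=\frac\mu\xi(1+\vartheta)\qquad\text{on }D(2r_0).
\end{equation}
Here and below $\vartheta$ stands for various complex numbers of modulus at most $1/100$. Because of \eqref{reg}, we will need no regularity of the spectrum. Fix
\[
r_1=\frac{r_0^2}{100},\qquad r_2=\frac{r_1}{100},\qquad r_3=\frac{r_2^2}{20},\qquad R=R(\xi)=\frac{r_1\mu}2 .
\]

By \eqref{reg}, $\Omega$ is univalent on $D(2r_0)$, and $\Omega(D(r_1))$ contains a neighbourhood of the disc
\[
\Delta_\xi=\{\sigma\in\mathbb C:|\sigma-\Omega(\xi)|\le R\}.
\]
For $\sigma\in\Delta_\xi$ put $\zeta=\Omega^{-1}(\sigma)\in D(r_1)$ and $t(\sigma)=\tau(\zeta)$. This is the holomorphic extension of $\Psi^{-1}$. By \eqref{defs} and \eqref{reg},
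\begin{equation}\label{signs}
|\arg t(\sigma)|<\frac\pi6,\qquad|\im t(\sigma)|\ge\frac{|\im\sigma|}{2\xi},\qquad|\im\sigma|\le\frac{r_0^2\mu}{100},
\end{equation}
and $\im\sigma$, $\im\zeta$ and $-\im t(\sigma)$ have the same sign.

For fixed $\sigma$ let $E(\eta)=B(\eta)e^{-i\eta t(\sigma)}$. Taylor's formula and \eqref{reg} give
\[
\Phi(\eta)-\eta\tau(\zeta)=\sigma-\frac{\mu}{2\xi^2}(\eta-\zeta)^2(1+\vartheta)\qquad\text{on }D(2r_0).
\]
Therefore, if $\eta\in D(2r_0)$ and $\eta-\zeta$ makes an angle of at most $\pi/12$ with the line $(1-i)\R$, then
\begin{equation}\label{saddle}
\log|E(\eta)|\le-\im\sigma-\frac{\mu}{3\xi^2}|\eta-\zeta|^2 .
\end{equation}
This applies on the segments joining $\zeta$ to each of the three points
\[
\eta_-=\xi(1-r_0+ir_0),\qquad\eta_+=\xi(1+r_0-ir_0),\qquad\zeta_*=\re\zeta+\im\zeta .
\]

\subsection{The lower bound}

Let $w$ be a bang-bang annihilator. We take $\xi$ so large that $t(\sigma)\in(0,\delta)$ for all real $\sigma\in\Delta_\xi$.

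\begin{lemma}\label{lem:G}
There is a function $\mathcal G$, holomorphic in the upper half of $\Delta_\xi$, with the following properties. It is continuous up to the diameter except for finitely many logarithmic singularities, $\re\mathcal G(\sigma)=w(t(\sigma))$ a.e.\ on the diameter, and
\begin{equation}\label{Gbound}
|\mathcal G(\sigma)|\le C\|w\|_1\,\xi\Big(1+\frac1{\im\sigma}\Big)e^{-\im\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
The entire function $\hat w$ is bounded by $\|w\|_1$ in the upper half-plane and vanishes at every $i\lambda_k$. Hence $|\hat w|\le\|w\|_1|B|$ there. For $\im t<0$ define
\[
G(t)=\frac1\pi\int_{i|\eta_-|}^{+\infty}\hat w(\eta)e^{-i\eta t}d\eta
=\frac i\pi\int_0^\infty\frac{w(s)}{s-t}\,ds-\frac i\pi\int_0^{|\eta_-|}\hat w(i\rho)e^{\rho t}d\rho ,
\]
where the path ends along the real axis. The real part of the first term on the right is the Poisson integral of $w$. The second term is entire, and purely imaginary for real $t$. So $\mathcal G(\sigma)=G(t(\sigma))$ has the stated boundary behaviour.

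To prove \eqref{Gbound}, let $t=t(\sigma)$. Integrate along the circular arc from $i|\eta_-|$ to $\eta_-$, the segments $[\eta_-,\zeta]$ and $[\zeta,\zeta_*]$, and the half-line $[\zeta_*,\infty)$. On this path the integrand is at most $\|w\|_1|E|$.

On the two segments, $|E|\le e^{-\im\sigma}$ by \eqref{saddle}. On the half-line,
\[
|E(\eta)|=|E(\zeta_*)|\,e^{-(\eta-\zeta_*)|\im t|}.
\]
On the arc, $\re\eta\ge0$, $\im\eta\ge r_0\xi$ and $|\eta|\le(1-0.9r_0)\xi$. By \eqref{reg}, $\tau(|\eta|)-\re t\ge r_0\mu/(2\xi)$ there. Since $\artanh s\ge s$ for $s\ge0$, \eqref{logB} gives
\[
\log|E(\eta)|\le-\big(\tau(|\eta|)-\re t\big)\im\eta+\re\eta\,\im t\le-\frac{r_0^2\mu}2\le-\im\sigma .
\]
Adding these contributions and using \eqref{signs}, we obtain \eqref{Gbound}.
\end{proof}

\begin{proposition}\label{prop:gap}
There are absolute constants $C_1,C_2$ such that the following holds for all large $\xi$ with $\mu\ge C_1\log\xi$. Every open real interval $I\subset\Delta_\xi$ contains at least $|I|/g-1$ switching points of $w\circ\Psi^{-1}$, where
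\[
g=\pi\Big(1+\frac{C_2\log\xi}{\mu}\Big).
\]
\end{proposition}

\begin{proof}
Let $m=\lceil3\log\xi\rceil$. If $C_1$ is large, then $R\ge4m$. Put
\[
\kappa=1-\frac{2m}R\in\Big[\frac12,1\Big),\qquad h=\frac\pi{2\kappa},\qquad V(s)=w\big(t(\Omega(\xi)+s)\big).
\]
We claim that $V$ is not a.e.\ constant on $(-h,h)$. Suppose, without loss of generality, that $V=1$ there. Let
\[
f(s)=\frac{\cos\kappa s}{h^2-s^2},\qquad\omega(s)=\Big(1-\frac{s^2}{R^2}\Big)^m .
\]
The function $f$ is integrable and entire of exponential type $\kappa$. Its Fourier transform thus vanishes outside $(-\kappa,\kappa)$. The frequencies of $\sgn\cos\kappa s$ are odd multiples of $\kappa$, so $f$ is orthogonal to this function. Equivalently,
\[
\int_{|s|<h}f\,ds=\int_{|s|>h}|f|\,ds .
\]
Now $|V|\le1$, $\omega$ decreases with $|s|$ on $[-R,R]$, and $\omega(h)\ge1/2$. Hence
\begin{equation}\label{gain}
\int_{-R}^RVf\omega\,ds\ge\omega(h)\Big(\int_{|s|<h}f-\int_{h<|s|<R}|f|\Big)=\omega(h)\int_{|s|>R}|f|\ge\frac cR .
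\end{equation}

On the other hand, the left side is the real part of $\int_{-R}^R\mathcal G(\Omega(\xi)+s)f(s)\omega(s)\,ds$. We move this integral to the upper semicircle $|s|=R$. There, with $\rho=2\im s/R$, we have $|\omega(s)|=\rho^m$ and $|f(s)|\le CR^{-2}e^{\kappa\im s}$. By \eqref{Gbound} the integrand is at most
\[
\frac{C\xi}{R^2}\Big(1+\frac2{R\rho}\Big)(\rho e^{-\rho})^m\le\frac{C\xi e^{-m}}{R^2}.
\]
So the integral is $O(\xi^{-2}/R)$. This contradicts \eqref{gain} for large $\xi$ and proves the claim.

Every real point of $\Delta_\xi$ equals $\Omega(\xi')$ for some real $\xi'\in D(r_1)$, and $\mu(\xi')\ge\mu/2$ by \eqref{reg}. After enlarging $C_1$, the claim applies to every such $\xi'$. Since $2h\le\pi(1+4m/R)$, every interval in $\Delta_\xi$ on which $w\circ\Psi^{-1}$ is constant has length at most $g$, for a suitable $C_2$. The proposition follows.
\end{proof}

Put $x_j=(1+r_2)^j$ and $I_j=(\Omega(x_j),\Omega(x_{j+1}))$. By \eqref{reg}, $|I_j|\le R(x_j)/40$. For large $j$, every subinterval $I$ of $I_j$ contains at least $|I|/\pi-C\log x_j$ switching points. Indeed, this follows from Proposition \ref{prop:gap} if $\mu(x_j)\ge C_1\log x_j$. Otherwise $|I|\le C\log x_j$, and the bound is trivial. Only $O(\log\xi_\eps)$ indices $j\ge0$ satisfy $x_j\le\xi_\eps$. Summing over them gives
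\begin{equation}\label{lower}
s_w(\eps)\ge\frac{\Psi(\eps)}\pi-C\log^2\xi_\eps .
\end{equation}

\subsection{Two estimates for exponential sums}

\begin{lemma}\label{lem:growth}
If $\mu\ge1$, then $|p(t(\sigma))|\le C\xi\|p\|_1e^{|\im\sigma|}$ for all $p\in\cP$ and $\sigma\in\Delta_\xi$.
\end{lemma}

\begin{proof}
We first show that $r^{-1}\log|B(re^{-i\theta})|$ is nonincreasing in $r$ when $0\le\theta\le\pi/6$. By \eqref{logB}, its $k$-th term is
\[
\int_0^{\sin\theta}2\lambda_k\Big(\lambda_k^2+r^2-\frac{4\lambda_k^2r^2s^2}{\lambda_k^2+r^2}\Big)^{-1}ds .
\]
The derivative of the bracket with respect to $r^2$ is at least $1-4s^2\ge0$, which proves the assertion.

Since $p$ is real, we may assume $\im\sigma\le0$. Then $t=t(\sigma)$ has $\im t\ge0$. Let $\Gamma_+$ consist of the segments $[0,\zeta_*]$, $[\zeta_*,\zeta]$, $[\zeta,\eta_+]$ and the ray $\{s\eta_+:s\ge1\}$. On the first segment $|E(\eta)|=e^{\eta\im t}\le|E(\zeta_*)|$. So \eqref{saddle} gives $|E|\le e^{|\im\sigma|}$ on all three segments.

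By \eqref{saddle} and \eqref{signs}, $\log|E(\eta_+)|\le-r_0^2\mu/2$. The monotonicity proved above then yields
\[
\log|E(s\eta_+)|\le-\frac{sr_0^2\mu}2\qquad(s\ge1).
\]
Hence $\int_{\Gamma_+}|E|\,|d\eta|\le C\xi e^{|\im\sigma|}$. Since $|B(\eta_+)|\ge1$, we also have $\im(\eta_+t)<0$. So \eqref{inv} applies to the contour formed by $\Gamma_+$ and its mirror image under $\eta\mapsto-\bar\eta$. Finally, $|E(-\bar\eta)|\le|E(\eta)|$ on $\Gamma_+$, and \eqref{Hp} completes the proof.
\end{proof}

The next lemma recovers $H_p(-i\xi)$ from the values of $p$ on the short interval
\[
J_\xi=\tau\big([(1-2r_2)\xi,(1+2r_2)\xi]\big).
\]
Its proof uses Carleman's device of a quenching factor. By \eqref{reg}, $\Psi(J_\xi)$ lies within distance $R/20$ of $\Omega(\xi)$.

\begin{lemma}\label{lem:local}
After enlarging the absolute constant $C_1$, there is an absolute constant $C_3$ such that, for all large $\xi$ with $\mu\ge C_1\log\xi$ and all $p\in\cP$,
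\[
|H_p(-i\xi)|\le\xi^{C_3}\|p\|_{L^1(J_\xi)}+C\xi^{-4}\|p\|_1 .
\]
\end{lemma}

\begin{proof}
Let
\[
q(\eta)=\frac{-i\xi}{\eta-\xi-ir_3\xi},\qquad\text{so that}\qquad\re q(\eta)=\frac{\xi(r_3\xi-\im\eta)}{|\eta-\xi-ir_3\xi|^2}.
\]
Then $\re q(-i\xi)\ge2/5$, and $|q|\le2/r_3$ for $\im\eta\le r_3\xi/2$. Moreover, $\re q\le1/10$ when $|\im\eta|\le r_3\xi/2$ and $|\re\eta-\xi|\ge r_2\xi$. Put $m=15\log\xi$ and
\[
Q(\eta)=\frac{\xi}{\pi(\eta^2+\xi^2)}\,e^{m(q(\eta)-q(-i\xi))}.
\]
Poisson's formula in the lower half-plane gives $H_p(-i\xi)=\int_\R H_pQ\,d\eta$. The part $|\eta-\xi|\ge r_2\xi$ contributes at most $e^{-3m/10}\|p\|_1\le\xi^{-4}\|p\|_1$. The remaining part equals
\[
\int_0^\infty p(t)F(t)\,dt,\qquad F(t)=\int_{(1-r_2)\xi}^{(1+r_2)\xi}Q(\eta)e^{i(\eta t-\Phi(\eta))}d\eta .
\]
For all $t>0$ we have $|F(t)|\le e^{2m/r_3}=\xi^{C_3}$, with $C_3=30/r_3$.

Now let $t\notin J_\xi$. Consider the rectangle $|\re\eta-\xi|\le r_2\xi$, $|\im\eta|\le r_3\xi/2$. By \eqref{reg}, $\re\tau(\eta)-t$ has a fixed sign on it, and modulus at least $r_2\mu/(2\xi)$. Also
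\[
\log|e^{i(\eta t-\Phi(\eta))}|=\int_0^{\im\eta}\big(\re\tau(\re\eta+is)-t\big)\,ds .
\]
Move the path to the other three sides of that half of the rectangle in which this quantity is negative. The vertical sides contribute at most $Ce^{-3m/10}$. The horizontal side contributes at most $C\xi^{C_3}e^{-r_2r_3\mu/4}$. If $C_1$ is large enough, it follows that $|F(t)|\le C\xi^{-4}$, and the lemma is proved.
\end{proof}

\subsection{The upper bound for a model problem}

In this subsection we assume in addition that
\begin{equation}\label{dense}
\mu(\xi)\ge C_1\log\xi\qquad\text{for all large }\xi .
\end{equation}
Let $\ell(p)=c_1$ be the coefficient of $e^{-\lambda_1t}$ in $p$. By Lemma \ref{lem:muntz}(a) and the Hahn--Banach theorem, $\ell$ has a bounded representative $v_0$ supported in $[1/2,1]$. Apply Proposition \ref{prop:exist} with $T=1$, and keep its notation. Then $w=(v-v_0)/M$ is a bang-bang annihilator, equal to $\sgn z$ on $(0,1/2)$.

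\begin{lemma}\label{lem:model}
For all large $\xi$, $\max_{J_\xi}|z|\ge\xi^{-C_3-3}$.
\end{lemma}

\begin{proof}
We have $\hat v(i\lambda_1)=1$ and $\hat v(i\lambda_k)=0$ for $k\ge2$. Let $\xi\ge2\lambda_1$ be different from every $\lambda_k$. For $p=\sum c_ke^{-\lambda_kt}\in\cP$,
\[
\int_0^1v(s)\int_0^se^{-\xi(s-t)}p(t)\,dt\,ds=\sum_kc_k\frac{\hat v(i\lambda_k)-\hat v(i\xi)}{\xi-\lambda_k}=\frac{c_1}{\xi-\lambda_1}+\hat v(i\xi)\hat p(-i\xi).
\]
The left side is at most $M\|p\|_{L^1(0,1)}/\xi$. Dividing $\hat v$ by the Blaschke factors with $k\ge2$, we also get
\[
|\hat v(i\xi)|\le M\,\frac{\xi+\lambda_1}{\xi-\lambda_1}\,|B(i\xi)|\le3M|B(i\xi)| .
\]
Take $p=z_n$, for which $c_1=M_n$ and $\|p\|_{L^1(0,1)}=1$. Then
\[
3M\,|H_{z_n}(-i\xi)|\ge\frac{M_n}{\xi-\lambda_1}-\frac M\xi .
\]
By continuity this holds for every $\xi\ge2\lambda_1$. As $n\to\infty$, the right side tends to a limit that is at least $M\lambda_1/\xi^2$. Since the norms $\|z_n\|_1$ are bounded, Lemma \ref{lem:local} gives
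\[
\frac{\lambda_1}{3\xi^2}\le\xi^{C_3}\|z\|_{L^1(J_\xi)}+C\xi^{-4}.
\]
The lemma follows, because $|J_\xi|\le1$ for large $\xi$.
\end{proof}

\begin{proposition}\label{prop:upper}
Under \eqref{dense}, this annihilator satisfies $s_w(\eps)\le\Psi(\eps)/\pi+C\log^2\xi_\eps$ for all small $\eps$.
\end{proposition}

\begin{proof}
Let $\xi=x_j$ with $j$ large, and put $Z(\sigma)=z(t(\sigma))$ on $\Delta_\xi$. Lemma \ref{lem:growth}, applied to $z_n$, gives $|Z(\sigma)|\le C\xi e^{|\im\sigma|}$. By Lemma \ref{lem:model} there is a real $\sigma_1$ with
\[
|\sigma_1-\Omega(\xi)|\le R/20,\qquad|Z(\sigma_1)|\ge\xi^{-C_3-3}.
\]
Let $\nu(r)$ count the switching points of $w\circ\Psi^{-1}$ in $(\sigma_1-r,\sigma_1+r)$. They are zeros of $Z$, so Jensen's formula yields
\begin{equation}\label{jensen}
\int_0^{R/2}\frac{\nu(r)}r\,dr\le\frac1{2\pi}\int_0^{2\pi}\frac R2|\sin\theta|\,d\theta+C\log\xi=\frac R\pi+C\log\xi .
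\end{equation}

Put $X=\nu(R/4)-R/(2g)$. By Proposition \ref{prop:gap}, $\nu(r)\ge2r/g-1$ for $r\le R/4$, and $\nu(r)\ge2r/g+X-2$ for $R/4\le r\le R/2$. Integrating over $1\le r\le R/2$, we see that the left side of \eqref{jensen} is at least
\[
\frac Rg+X\log2-\log R-C .
\]
Now $R/\pi-R/g\le C\log\xi$ and $\log R\le C\log\xi$. Hence $X\le C\log\xi$.

The interval $(\sigma_1-R/4,\sigma_1+R/4)$ contains $\overline{I_j}$. Let $I$ be a closed subinterval of $\overline{I_j}$, and apply Proposition \ref{prop:gap} to the two components of its complement in the larger interval. We find that $I$ contains at most
\[
\frac{|I|}g+X+2\le\frac{|I|}\pi+C\log x_j
\]
switching points. Summing over $j$ as in the proof of \eqref{lower} gives the result.
\end{proof}

We can now prove the main theorem.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $v^*(t)=u^*(T-t)$. After division by its norm, $v^*$ agrees near zero with a bang-bang annihilator. So \eqref{lower} gives the lower bound in \eqref{law}. The rest of the proof has three steps.

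\emph{Step 1. Enlarge the spectrum.}

For each $j\ge1$ choose $K_0j$ points of $(2^j,2^{j+1})$ that are not eigenvalues, and add them to the sequence $\{\lambda_k\}$. The enlarged sequence satisfies $(A_1)$. We mark its objects with a tilde, and write $\tilde\Phi=\Phi+\Phi_1$.

Every point in $[\xi/2,2\xi]$ contributes at least $8/25$ to $\tilde\mu(\xi)$. So $\tilde\mu$ satisfies \eqref{dense} if the integer $K_0$ is large enough. Moreover, for $\xi\ge2$,
\[
\Phi_1(\xi)\le C\log^2\xi,\qquad\Phi_1'(\xi)\le\frac{\Phi_1(\xi)}\xi\le\frac{C\log^2\xi}{\xi}.
\]

\emph{Step 2. Compare with the model problem.}

Let $w$ be the annihilator of Proposition \ref{prop:upper} for the enlarged sequence. It is also a bang-bang annihilator for the original sequence. By Proposition \ref{prop:comp},
\begin{equation}\label{tilde}
S_{u^*}(\eps)\le\frac{\tilde\Psi(\eps)}\pi+C\log^2\tilde\xi_\eps\le\frac{\Psi(\eps)}\pi+C\log^2\tilde\xi_\eps .
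\end{equation}
The second inequality holds because $\tilde\Psi(\eps)\le\Psi(\eps)+\Phi_1(\tilde\xi_\eps)$. If $\tilde\xi_\eps\ge2\xi_\eps$, then
\[
\frac{C\log^2\tilde\xi_\eps}{\tilde\xi_\eps}\ge\Phi_1'(\tilde\xi_\eps)=\tau(\xi_\eps)-\tau(\tilde\xi_\eps)\ge\tau(\xi_\eps)-\tau(2\xi_\eps)\ge\frac c{\xi_\eps^2},
\]
where the last inequality uses only the term $k=1$. So $\tilde\xi_\eps\le\xi_\eps^3$ for all small $\eps$, and \eqref{tilde} gives the upper bound in \eqref{law}.

\emph{Step 3. Estimate the main term.}

The function $2\arctan s-2s/(1+s^2)$ is nonnegative and increasing for $s\ge0$. Summing it over $s=\xi_\eps/\lambda_k$, we get
\begin{equation}\label{PsiN}
\Big(\frac\pi2-1\Big)\cN(\xi_\eps)\le\Psi(\eps)\le\tau(0)\,\xi_\eps .
\end{equation}
The last assertion of the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:power}}]
Integration by parts gives
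\begin{equation}\label{PhiN}
\Phi(\xi)=2\int_0^\infty\frac{\cN(\xi s)}{1+s^2}\,ds .
\end{equation}
By dominated convergence, $\Phi(\xi)\sim P\xi^\gamma$. Hence
\[
\Psi(\eps)\sim\max_{\xi\ge0}(P\xi^\gamma-\eps\xi)=(1-\gamma)P\,(\gamma P/\eps)^{\gamma/(1-\gamma)},
\]
and Theorem \ref{thm:main} applies.
\end{proof}

\section{Time optimal controls and degenerate parabolic equations}

We first give a criterion for $(A_2)$ and for the reduction of {\bf(P2)} to {\bf(P1)}. Both arguments are standard. Under $(A_1)$, put $W(\lambda)=\prod_k(1-\lambda/\lambda_k)$.

\begin{lemma}\label{lem:all}
Suppose $(A_1)$ holds and $y_0\ne0$. Assume that $y_0$ is a finite sum of eigenvectors, or that
\begin{equation}\label{crit}
\inf_k\,e^{\rho\lambda_k}|b_kW'(\lambda_k)|>0\qquad\text{for every }\rho>0 .
\end{equation}
Then $(A_2)$ holds for every $T>0$. For every $M_0>0$, the minimal time $T^*$ in {\bf(P2)} is positive, finite and attained. The only time optimal control is the solution of {\bf(P1)} with $T=T^*$.
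\end{lemma}

\begin{proof}
For $p=\sum c_ke^{-\lambda_kt}$ we have $H_p(-i\lambda_k)=-c_kW'(\lambda_k)/W(-\lambda_k)$. Let $J=[t_0,t_1]\subset(0,\infty)$. Applying \eqref{Hp} to $p(\cdot+t_1)$ and using Lemma \ref{lem:muntz}(a), we get
\[
|c_k|\le C_J\,e^{\lambda_kt_1}\frac{W(-\lambda_k)}{|W'(\lambda_k)|}\|p\|_{L^1(J)} .
\]
By $(A_1)$, $\log W(-\lambda)=o(\lambda)$ as $\lambda\to\infty$. So under either hypothesis, for each $T_1>t_1$,
\begin{equation}\label{ellT}
|\ell_T(p)|+|\partial_T\ell_T(p)|\le Ce^{-\lambda_1T}\|p\|_{L^1(J)}\qquad(T\ge T_1).
\end{equation}
By the Hahn--Banach theorem, $(A_2)$ holds for every $T$, and $T^*<\infty$. One moment equation with $y_{0,k}\neq0$ shows that $T^*>0$. The minimal time is attained by weak-star compactness.

Suppose that $\ell_{T^*}$ has a representative $v$ with $\|v\|_\infty<M_0$. Take $J=[T^*/4,T^*/2]$ and $T<T^*$ close to $T^*$. By \eqref{ellT} and Lemma \ref{lem:muntz}(a),
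\[
\Big|\ell_T(p)-\int_0^Tvp\,dt\Big|\le C(T^*-T)\|p\|_{L^1(J)} .
\]
So $\ell_T$ has a representative on $(0,T)$ of norm at most $\|v\|_\infty+C(T^*-T)<M_0$. This contradicts the definition of $T^*$. Hence the value of {\bf(P1)} at $T^*$ is $M_0$, and the uniqueness in Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:deg}}]
By Theorem \ref{thm:main} and Lemma \ref{lem:all}, it suffices to verify $(A_1)$ and \eqref{crit}, and to estimate $\cN$.

\emph{Step 1. Case (i).}

Put $L=2/(2-\alpha)$ and $\nu=|1-\alpha|/(2-\alpha)$. Let $j_k$ be the positive zeros of the Bessel function $J_\nu$. By \cite{Gueye,CMV20},
\[
\lambda_k=\frac{j_k^2}{L^2},\qquad e_k(x)=\frac{\sqrt{2/L}}{|J_\nu'(j_k)|}\,x^{(1-\alpha)/2}J_\nu(j_kx^{1/L}).
\]
In particular, $|e_k'(1)|=\sqrt{2\lambda_k/L}$. We use three classical facts \cite{Watson}:
\[
j_k=\pi k+O(1),\qquad|J_\nu'(j_k)|\sim\sqrt{\frac2{\pi j_k}},\qquad
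W(\lambda)=\Gamma(\nu+1)\Big(\frac2{L\sqrt\lambda}\Big)^\nu J_\nu(L\sqrt\lambda).
\]
They give $(A_1)$ and $|W'(\lambda_k)|\ge c\lambda_k^{-C}$. So \eqref{crit} holds for both kinds of control. They also give $\cN(r)=L\sqrt r/\pi+O(1)$. By \eqref{PhiN}, $\Phi(\xi)=L\sqrt{2\xi}+O(1)$, and hence $\Psi(\eps)=L^2/(2\eps)+O(1)$. Finally, $\eps\le\Phi(\xi_\eps)/\xi_\eps$ yields $\xi_\eps\le C\eps^{-2}$. Now \eqref{law} is the asserted formula.

\emph{Step 2. The spectrum in case (ii).}

The inverse of $-A$ has the kernel $\int_{\max(x,x')}^1ds/a(s)$. It equals $UU^*$, where $Uf(x)=\int_x^1fa^{-1/2}ds$. Computing the Hilbert--Schmidt norm of $U$, we obtain
\begin{equation}\label{trace}
\sum_k\frac1{\lambda_k}=\int_0^1\frac{x}{a(x)}\,dx<\infty .
\end{equation}
Let $\psi(\cdot,\lambda)$ be the continuous solution of
\[
\psi(x,\lambda)=1-\lambda\int_0^x\frac1{a(s)}\int_0^s\psi(r,\lambda)\,dr\,ds .
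\]
By iteration, $\psi$ is entire in $\lambda$ and $|\psi|\le\exp(|\lambda|\int_0^1s/a\,ds)$. If $\psi(1,\lambda)=0$, then $\psi$ is an eigenfunction.

Conversely, an eigenfunction $e$ with eigenvalue $\lambda$ satisfies $ae'=-\lambda\int_0^xe$. The constant $a(e'\psi-e\psi')$ is $o(1)+O(x|e(x)|)$ as $x\to0$, and so it vanishes, since $e\in L^2$. Thus $e$ is a multiple of $\psi$. The eigenvalues are therefore simple, and $(A_1)$ holds.

Differentiating the equation for $\psi$ in $\lambda$ gives $(a\psi'\partial_\lambda\psi-a\psi\,\partial_\lambda\psi')'=\psi^2$. Hence
\begin{equation}\label{wr}
a(1)\psi'(1,\lambda_k)\,\partial_\lambda\psi(1,\lambda_k)=\|\psi(\cdot,\lambda_k)\|_{L^2}^2 .
\end{equation}
So $b_k\ne0$, and the zeros of $\psi(1,\cdot)$ are simple. By Hadamard's theorem, $\psi(1,\lambda)=e^{d\lambda}W(\lambda)$ for some constant $d$. Comparing derivatives at $\lambda=0$ and using \eqref{trace}, we find $d=0$. Then \eqref{wr} becomes
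\begin{equation}\label{bW}
|b_kW'(\lambda_k)|=\|\psi(\cdot,\lambda_k)\|_{L^2}.
\end{equation}

\emph{Step 3. Verification of \eqref{crit} in case (ii).}

The function $m(s)=e^{2s}a(e^{-s})$ is nondecreasing, because $xa'\le2a$. Also $\int_0^\infty ds/m(s)<\infty$. Therefore $s/m(s)\to0$. For large $\lambda$ choose $x_\lambda=e^{-s_\lambda}$ with $m(s_\lambda)=8\lambda$. Then $x_\lambda\to0$, $\log x_\lambda=o(\lambda)$, and $a(x)\ge8\lambda x^2$ on $(0,x_\lambda]$.

The function $\varrho=-a\psi'/\psi$ satisfies $\varrho'=\lambda+\varrho^2/a$, and $\varrho\sim\lambda x$ as $x\to0$. As long as $\varrho\le2\lambda x$ and $x\le x_\lambda$, we have $\varrho'\le3\lambda/2$. By continuation, $\psi>0$ and $0\le\varrho\le2\lambda x$ on all of $(0,x_\lambda]$. On this interval,
\[
\log\psi\ge-2\lambda\int_0^{x_\lambda}\frac{x}{a(x)}\,dx=-o(\lambda).
\]
Hence $\|\psi(\cdot,\lambda)\|_{L^2}\ge e^{-o(\lambda)}$, and \eqref{bW} gives \eqref{crit}. The min-max principle, with test functions supported in $[1/2,1]$, gives $\cN(r)\ge c\sqrt r$ for large $r$. This proves (ii).

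\emph{Step 4. Case (iii).}

This coefficient satisfies the hypotheses of (ii). The unitary substitution $x=e^{1-s}$, $y=x^{-1/2}f(s)$ turns $-A$ into
\[
f\mapsto-(s^\beta f')'+\Big(\frac{s^\beta}4-\frac\beta2s^{\beta-1}\Big)f\qquad\text{on }L^2(1,\infty).
\]
The Liouville variable $X=s^{1-\beta/2}/(1-\beta/2)$ turns this into a Schr\"odinger operator on a half-line. Its potential is continuous and asymptotic to $s^\beta/4$, which is a constant multiple of $X^{2\beta/(2-\beta)}$. Weyl's formula $\cN(r)\sim\pi^{-1}\int(r-V)_+^{1/2}dX$ holds for such a power potential $V$ \cite[Chapter VII]{Titch}. By the min-max principle it also holds for continuous potentials asymptotic to $V$. Thus
\[
\cN(r)\sim\frac1\pi\int_1^\infty\Big(r-\frac{s^\beta}4\Big)_+^{1/2}s^{-\beta/2}ds\sim\frac{(4r)^{1/\beta}}{2\pi}\int_0^1(s^{-\beta}-1)^{1/2}ds .
\]
Corollary \ref{cor:power} completes the proof.
\end{proof}

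\begin{remark}
For the distributed controls in Theorem \ref{thm:deg}(i), passing to a completion, as in \cite{LWYZ}, is unavoidable. Indeed, if $z_T\in L^2(0,1)\setminus\{0\}$, then $\langle b,e^{tA}z_T\rangle$ is a nonzero bounded holomorphic function in $\re t>0$. By the Blaschke condition, its zeros in $(0,T)$ have a finite sum. By Theorem \ref{thm:deg}(i), the distances from the switching times of $u^*$ to $T$ have an infinite sum. So for no $y_0\ne0$ is the optimal control generated by an adjoint solution with terminal value in $L^2(0,1)$.
\end{remark}

\end{document}
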